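# A SUPERPOLYNOMIAL BARRIER TO CHARACTERIZING FEATURE REPRESENTATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pre-trained representations are often compared through measurements that use many unlabeled examples and a few labels. One recent proposal bounds the loss of Lipschitz classifiers by checking whether nearby features share labels. We ask whether any measurement with few labels can characterize this loss, even crudely, and show that none can. The evaluator knows the feature distribution in $\mathbb R^d$ exactly, chooses adaptively which examples to label, and has unlimited computation. It need only distinguish two cases: some $W$-Lipschitz classifier is nearly perfect, or every $cW$-Lipschitz classifier has nearly the loss of a coin flip. For every constant $c\ge2$, this requires $\exp(d^{\Omega(1/\log c)})$ labels. With any polynomial number of labels, $c$ must be a power of $d$. The same bounds hold for choosing between two representations. The proof hides a sign-reversing symmetry in a Gaussian process on a feature space built from Reed–Muller codes.

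## 1 INTRODUCTION

A practitioner facing a new task can choose among many pre-trained representations, but usually has few labels with which to compare them. This has motivated measurements that predict downstream performance without training a classifier (Bao et al., 2019; Nguyen et al., 2020; You et al., 2021). Anonymous gives two such measurements a theoretical basis. *Congregation* is the probability that two examples embed close together, and *local alignment* is the probability that such a pair shares a label. Together they bound the loss of every Lipschitz classifier from below.

That work presents itself as a first step towards characterizing when a representation suits a task. There are reasons to hope that the program can be completed with few labels. Unlabeled data reveal the geometry, so one can choose the most informative neighbors to label. The answer is a single number, and in fixed dimension it is much cheaper to estimate this number than to learn a classifier (Backurs et al., 2020). A rough answer would also do, since few users would mind a constant-factor error in the Lipschitz constant.

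We show that the program cannot be completed for general feature distributions. Call the permitted error factor in the Lipschitz constant the **slack**. We prove that (a) **polynomial budgets force polynomial slack**: $d^A$ labels cannot achieve slack $d^{1/(50\log_2A)}$ (Theorem 1); and (b) **constant slack forces stretched-exponential budgets**: slack $c$ requires $\exp(d^{\Omega(1/\log c)})$ labels (Theorem 2). Both results concern the distinction between loss near $0$ and loss near $1/2$. They cover every adaptive procedure, whatever it measures.

## 2 Related work

**Evaluating without training:** Transferability scores can work well on benchmarks (Nikolaou, 2026). For linear predictors, Kong & Valiant (2018) estimate the best loss from fewer samples than learning needs, under distributional assumptions. Our model is active tolerant testing (Balcan et al., 2012; Blum & Hu, 2018) with unlimited unlabeled data. The closest positive result is that of Backurs et al. (2020). They estimate the error of the best Lipschitz function from a number of labels independent of the Lipschitz constant, treating the dimension as fixed. We study the dependence on dimension.

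**Lower bounds for label queries:** Jha & Raskhodnikova (2013) give an adaptive $\Omega(d)$ bound for testing the Lipschitz property on the hypercube. Lange et al. (2023) obtain much larger bounds when the input distribution is unknown and draws from it are charged. With a known distribution, the large lower bounds for the related problem of monotonicity are non-adaptive (Fischer et al., 2002; Chen et al., 2024). The adaptive junta bound of Chen & Patel (2023) is superpolynomial when the gap between the two cases vanishes. We know of no earlier superpolynomial bound for Lipschitz classification that allows a known distribution, adaptive queries and arbitrary constant slack.

**Sources of our tools:** Our input space is the *short code* graph of Barak et al. (2015), analyzed through the Reed–Muller test of Bhattacharyya et al. (2010). Imposing polynomial constraints on it follows Dinur & Guruswami (2013). The hidden shift is in the spirit of Simon (1997), and our use of Bessel's inequality is the usual statistical-query argument (Blum et al., 1994). The link between Lipschitz classification and matchings appears in Gottlieb et al. (2014). Our contributions are the Gaussian tasks on this space and the amplification in Section 7.2.

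## 3 Problem setup

Inputs are uniform on a finite set $\mathcal X$. A representation is a map $\phi:\mathcal X\to\mathbb R^d$, and a task is a map $y:\mathcal X\to\{-1,1\}$. Distances are Euclidean. As in Anonymous, we use the margin loss $l(s,y)=\min(1,\max(0,1-ys))$. The best loss at Lipschitz constant $W$ is

$$L^\phi_y(W)=\min_{h\ W\text{-Lipschitz}}\ \mathbb E_x\, l(h(\phi(x)),y(x)).$$

We drop $\phi$ when it is clear. One of the constants $h=\pm1$ has loss at most $1/2$, so $L_y(W)\le1/2$.

Fix a tolerance $\epsilon\in(0,1/4)$. An **evaluator with slack $c$** is a randomized algorithm that knows $\mathcal X$, $\phi$ and $W$, and adaptively requests values of $y$. With probability at least $2/3$, it must answer

- *good* if $L_y(W)\le\epsilon$;
- *bad* if $L_y(cW)\ge\frac12-\epsilon$.

In all other cases it may answer arbitrarily. Its cost is the largest number of labels it requests.

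Rescaling $\phi$ only rescales $W$, so a bound on feature norms is no restriction. We normalize so that $W=1/c$.

## 4 Two properties of tasks

We will certify that a task is good or bad through two geometric properties.

**Definition 1.** *A task is **$\beta$-separated** if, after deleting at most a $\beta$ fraction of the inputs, any two inputs with different labels embed more than $2c$ apart.*

**Definition 2.** *A task is **$\beta$-interleaved** if there are symmetric weights $\omega(x,x')\ge0$, supported on pairs with different labels that embed within distance $1$, whose degrees $D(x)=\sum_{x'}\omega(x,x')$ satisfy $\mathbb E_x|D(x)-1|\le\beta$.*

**Claim 1.** *A $\beta$-separated task has $L_y(1/c)\le\beta$. A $\beta$-interleaved task has $L_y(1)\ge(1-\beta)/2$.*

*Proof.* In the first case, the labels of the surviving inputs are a $(1/c)$-Lipschitz function of their features. Any extension with the same Lipschitz constant has zero loss on these inputs.

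In the second case, let $h$ be $1$-Lipschitz and let $l_x$ be its loss at $x$. Every weighted pair satisfies $l_x+l_{x'}\ge1$, as observed by Anonymous. Indeed, if $y(x)=1$, $y(x')=-1$ and both losses are below $1$, then

$$l_x+l_{x'}\ge 2-h(\phi(x))+h(\phi(x'))\ge1.$$

Summing against $\omega$ gives $\mathbb E_x[D(x)(l_x-\frac12)]\ge0$. Since $|l_x-\frac12|\le\frac12$, we get $\mathbb E_x[l_x-\frac12]\ge-\beta/2$. □

## 5 Which neighborhoods can a feature space have?

We need every input to have too many near neighbors to inspect. We also need to know all the inputs within the larger distance $2c$. This section shows that any neighbor set defined by quadratic equations can be realized in this way.

Let $\mathcal P_R$ be the space of polynomial functions $\mathbb F_2^M\to\mathbb F_2$ of degree at most $R$, where $2\le R\le M-2$. Its dimension is $\binom M{\le R}$. We use three known facts.

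1. Under the pairing $\sum_zf(z)g(z)$, the orthogonal complement of $\mathcal P_i$ is $\mathcal P_{M-i-1}$. A nonzero member of $\mathcal P_i$ is nonzero at $2^{M-i}$ points or more.
2. (Bhattacharyya et al., 2010.) There is an absolute constant $\epsilon_0>0$ with the following property. If $f:\mathbb F_2^M\to\mathbb F_2$ differs from the nearest member of $\mathcal P_{M-R-1}$ at exactly $s$ points, and $V$ is a uniformly random affine subspace of codimension $R$, then
$$P\Big(\sum_{z\in V}f(z)=1\Big)\ge\epsilon_0\min(1,2^{-R}s).$$
3. (Johnson & Lindenstrauss, 1984.) There is an absolute constant $C_0\ge1$ such that, whenever $d\ge C_0\log_2n$, any $n$ points of a Hilbert space can be mapped into $\mathbb R^d$ with each distance multiplied by a factor in $[\frac12,1]$.

For $z\in\mathbb F_2^M$, let $e_z$ be the linear functional $P\mapsto P(z)$ on $\mathcal P_R$. Let $\mathcal Z\subseteq\mathbb F_2^M$ be the common zero set of some polynomials of degree at most two. Our inputs are

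$$\mathcal X=\operatorname{span}_{\mathbb F_2}\{e_z:z\in\mathcal Z\}.$$

We call the elements $e_z$ with $z\in\mathcal Z$ *moves*. Set $t=\lceil16c^2/\epsilon_0\rceil$.

**Claim 2.** *Suppose*

$$2\le R\le M-2,\qquad 2^{R-1}>t,\qquad d\ge C_0\tbinom M{\le R}.\tag{1}$$

*Then $|\mathcal X|\le2^d$, and there is an injective $\phi:\mathcal X\to\mathbb R^d$ such that:*

*(a) inputs that differ by one move embed within distance $1$;*

*(b) inputs that embed within distance $2c$ differ by a sum of at most $t$ moves.*

*Proof.* We have $\log_2|\mathcal X|\le\binom M{\le R}\le d/C_0$. The indicator $1_V$ of an affine subspace of codimension $R$ lies in $\mathcal P_R$. Define $\operatorname{rej}(v)=P_V(v(1_V)=1)$.

Send $x$ to the real-valued function $V\mapsto2^{R/2}x(1_V)$, in $L_2$ of the uniform distribution on $V$. The squared distance between the images of $x$ and $x'$ is $2^R\operatorname{rej}(x+x')$. Fact 3 gives $\phi$ with

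$$\tfrac14\,2^R\operatorname{rej}(x+x')\le\|\phi(x)-\phi(x')\|^2\le2^R\operatorname{rej}(x+x').$$

Since $\operatorname{rej}(e_z)=2^{-R}$, part (a) follows.

For (b), write $v=x+x'=\sum_zf(z)e_z$, so that $v(1_V)=\sum_{z\in V}f(z)$. Let $S$ be the set where $f$ differs from a nearest member of $\mathcal P_{M-R-1}$. By Fact 1, $v=\sum_{z\in S}e_z$. By Fact 2,

$$\epsilon_0\min(2^R,|S|)\le4\|\phi(x)-\phi(x')\|^2.$$

Distance zero therefore forces $v=0$, and distance at most $2c$ forces $|S|\le t$.

It remains to show that $S\subseteq\mathcal Z$. Let $Q$ be one of the polynomials defining $\mathcal Z$. For each $P\in\mathcal P_{R-2}$, every move vanishes on $QP$, and hence so does $v$. Thus $1_SQ$ is orthogonal to $\mathcal P_{R-2}$. By Fact 1, it is either zero or nonzero at $2^{R-1}>|S|$ points or more. So $Q$ vanishes on $S$. □

## 6 What can label queries reveal?

An adaptive evaluator can learn a task that is described by a few hidden parameters. We therefore superpose many simple tasks with Gaussian weights. All that then remains visible of their structure is a covariance function, and we can alter its value along one hidden direction while barely changing it elsewhere.

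### 6.1 Null and planted tasks

Let $M=m+k$ and $\mathcal Z=\mathbb F_2^m\times\mathcal J$. Here $\mathcal J$ is a family of subsets of $[k]$, each of size $pk$, whose indicator vectors form the zero set of some polynomials of degree at most two. The simplest example is $k=p=1$ and $\mathcal J=\{\{1\}\}$. Put

$$r=R-1,\qquad\delta=2^{-r},\qquad\eta=\epsilon/100.$$

Let $\mathcal A_\circ$ be the set of all affine maps $a:\mathbb F_2^m\to\mathbb F_2^r$, and let $\mathcal A_u=\{a:a(u)=0\}$. For uniform $a\in\mathcal A_\circ$, the events $a(u)=0$ are pairwise independent and have probability $\delta$.

For $j\in[k]$, the function $P_{j,a}(u,J)=\mathbb I[j\in J]\,\mathbb I[a(u)=0]$ lies in $\mathcal P_R$. Define $\chi_{j,a}(x)=(-1)^{x(P_{j,a})}$. Then $\chi_{j,a}(x+x')=\chi_{j,a}(x)\chi_{j,a}(x')$, and

$$\chi_{j,a}(e_{(u,J)})=-1\iff j\in J\text{ and }a(u)=0.\tag{2}$$

Take independent standard normal variables $g_{j,a}$ and $\xi_x$. For $\star\in\{\circ\}\cup\mathbb F_2^m$, define the law $\mathbb P_\star$ by

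$$H_j(x)=\frac1{\sqrt{|\mathcal A_\star|}}\sum_{a\in\mathcal A_\star}g_{j,a}\chi_{j,a}(x),\qquad F(x)=\frac1{\sqrt k}\sum_{j=1}^kH_j(x),\qquad Y(x)=F(x)+\eta\xi_x.$$

The task is $y=\operatorname{sign}Y$. We call $\mathbb P_\circ$ the *null* law and $\mathbb P_u$ a *planted* law.

For fixed $x$, the variables $H_j(x)$ are independent standard normals. Let $\bar y=\operatorname{sign}F$. Then $y(x)\ne\bar y(x)$ with probability $\arctan(\eta)/\pi\le\eta$. Since losses lie in $[0,1]$,

$$\mathbb E_\star|L_y(W')-L_{\bar y}(W')|\le\eta\quad\text{for every }W'.\tag{3}$$

Null tasks are good because each move changes few of the signs $\chi_{j,a}$.

**Claim 3.** *Suppose (1) holds and*

$$8t^2p\ln(4|\mathcal Z|)\le\eta^42^r.\tag{4}$$

*Then $\mathbb E_\circ L_y(1/c)\le3\eta$.*

*Proof.* If $v$ is a sum of at most $t$ moves, then by (2), $F(x+v)-F(x)$ is a centered Gaussian with variance

$$4P_{j,a}(\chi_{j,a}(v)=-1)\le4tp\delta,$$

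where the probability is over uniform $j$ and $a$. Let $\Delta(x)$ be the maximum of $|F(x+v)-F(x)|$ over these $v$. There are at most $(2|\mathcal Z|)^t$ of them. The expected maximum absolute value of $n$ standard normals is at most $\sqrt{2\ln(2n)}$, regardless of their dependence. Hence

$$\mathbb E_\circ\Delta(x)\le t\sqrt{8p\delta\ln(4|\mathcal Z|)}\le\eta^2.$$

Delete $x$ if $|F(x)|\le\Delta(x)$. This has probability at most $P(|F(x)|\le\eta)+P(\Delta(x)\ge\eta)\le2\eta$. By Claim 2(b), every input within distance $2c$ of a survivor has the same value of $\bar y$ as that survivor. Claim 1 and (3) finish the proof. □

### 6.2 Bounding the power of adaptive queries

**Claim 4.** *Suppose (1) holds. For any algorithm that requests at most $q$ labels, the probability of a given output under $\mathbb P_\circ$ and under $2^{-m}\sum_u\mathbb P_u$ differs by at most*

$$2q\sqrt d\,\eta^{-2}\,2^{-(m-r)/4}.$$

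*Proof.* Let $\psi_v(a)=\frac1k\sum_j\chi_{j,a}(v)\in[-1,1]$. Under $\mathbb P_\star$, the covariance of $F(x)$ and $F(x')$ is $\Gamma_\star(x+x')$, where $\Gamma_\star(v)$ is the average of $\psi_v$ over $\mathcal A_\star$. Thus

$$\Gamma_u(v)-\Gamma_\circ(v)=\delta^{-1}\,\mathbb E_{a\in\mathcal A_\circ}\big[\psi_v(a)(\mathbb I[a(u)=0]-\delta)\big].$$

As $u$ varies, the functions $a\mapsto\mathbb I[a(u)=0]-\delta$ are orthogonal, with squared norm at most $\delta$. Bessel's inequality gives

$$\sum_u(\Gamma_u(v)-\Gamma_\circ(v))^2\le2^r\quad\text{for every }v\in\mathcal X.\tag{5}$$

We may fix the algorithm's coins, show it the real values $Y(x)$, and assume that it queries exactly $q\le|\mathcal X|$ distinct inputs. The answer vector $\mathbf Y\in\mathbb R^q$ determines the sequence of queries.

Let $E$ be a measurable set of answer vectors that all produce the sequence $x_1,\dots,x_q$. The algorithm receives answers in $E$ exactly when $(Y(x_1),\dots,Y(x_q))\in E$. So the density $f_\star(\mathbf Y)$ of the answers is the centered Gaussian density with covariance

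$$\Sigma_\star=\big(\Gamma_\star(x_i+x_{i'})\big)_{i,i'}+\eta^2I,$$

where the $x_i$ are the queries determined by $\mathbf Y$.

All eigenvalues of $\Sigma_\star$ are at least $\eta^2$. Therefore

$$\|\Sigma_u^{-1}-\Sigma_\circ^{-1}\|_{\rm op}\le\eta^{-4}\|\Sigma_u-\Sigma_\circ\|_{\rm F},\qquad|\ln\det\Sigma_u-\ln\det\Sigma_\circ|\le q\eta^{-2}\|\Sigma_u-\Sigma_\circ\|_{\rm F},$$

where the second bound uses Weyl's inequality. For every fixed $\mathbf Y$, (5) shows that the average of $\|\Sigma_u-\Sigma_\circ\|_{\rm F}$ over $u$ is at most $q2^{-(m-r)/2}$. It follows that

$$2^{-m}\sum_u\ln\frac{f_\circ(\mathbf Y)}{f_u(\mathbf Y)}\le\frac{q\,2^{-(m-r)/2}}{2\eta^4}\big(\|\mathbf Y\|^2+q\big).\tag{6}$$

For $n$ standard normals $N_i$, Jensen's inequality and $\mathbb Ee^{N_i^2/4}=\sqrt2$ give $\mathbb E\max_iN_i^2\le4\ln n+2$. Each $Y(x)$ has variance at most $2$, and $|\mathcal X|\le2^d$. Hence

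$$\mathbb E_\circ\|\mathbf Y\|^2\le q\,\mathbb E_\circ\max_xY(x)^2\le12qd.$$

Integrating (6) against $f_\circ$ bounds the average of $\mathrm{KL}(f_\circ\|f_u)$ by $7q^2d\eta^{-4}2^{-(m-r)/2}$. Pinsker's and Jensen's inequalities give the claim. □

## 7 How many labels does evaluation need?

It remains to make the planted tasks bad. We first record what this will yield.

**Claim 5.** *Suppose (1) and (4) hold. Suppose also that, under each $\mathbb P_u$, the task $\bar y$ is $\beta$-interleaved for a random $\beta$ with $\mathbb E_u\beta\le4\eta$. Then every evaluator with slack $c$ for $\phi$ needs*

$$q\ge\frac{\eta^2\,2^{(m-r)/4}}{8\sqrt d}\quad\text{labels.}\tag{7}$$

*Proof.* By Claim 3 and Markov's inequality, a null task is good with probability at least $0.97$. By Claim 1 and (3), the nonnegative variable $\frac12-L_y(1)$ has mean at most $3\eta$ under $\mathbb P_u$. So a planted task is bad with probability at least $0.97$.

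The evaluator therefore answers *good* with probability at least $0.97\cdot\frac23$ under the null law, and at most $\frac13+0.03$ under each planted law. The difference exceeds $1/4$. Apply Claim 4. □

### 7.1 Polynomial budgets

With $k=1$, the hidden move reverses the sign of $F$ everywhere. This already gives our first result.

**Theorem 1.** *Fix $\epsilon\in(0,1/4)$ and $A\ge2$. For all sufficiently large $d$, there is a representation in $\mathbb R^d$ for which every evaluator with slack $c=d^{1/(50\log_2A)}$ needs more than $d^A$ labels.*

*Proof.* Take $k=p=1$ and $\mathcal J=\{\{1\}\}$. Under $\mathbb P_u$, (2) gives $F(x+e_{(u,\{1\})})=-F(x)$ for all $x$. By Claim 2(a), unit weights on these pairs show that $\bar y$ is almost surely $0$-interleaved.

Let $K=\lceil A^8\rceil$, so that $eK\le A^{10}$. Let $R$ be the largest integer with $C_0(eK)^R\le d$, and set $M=KR$. Then $\binom M{\le R}\le(eK)^R$ and

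$$2^R=\Omega_A\big(d^{1/(10\log_2A)}\big).$$

The left side of (4) is $O_A(c^4\ln d)$, and $c^4=d^{0.08/\log_2A}$. So (1) and (4) hold for large $d$.

Finally, $m-r=(K-1)R$ and $(K-1)/(40\log_2A)\ge A+1$. Hence (7) gives $q=\Omega_{A,\epsilon}(d^{A+1/2})$. □

### 7.2 Constant slack

When $p=1$, condition (4) forces the degree $R$ to grow with $m$, even if $c$ is constant. The dimension is then superpolynomial in $m$. To keep $R$ constant, we let each move touch only a fraction $p=1/m$ of the components $H_j$.

A typical planted move now changes $F$ very little. However, among exponentially many choices of $J$, a few produce a large change. We will show that these rare moves still pair up almost all inputs.

Choose $T\ge1$ with $P(|N|>T)\le\eta$ for a standard normal $N$. In this subsection, set $K=\lceil3T^2\rceil$.

**Claim 6.** *Let $m$ be a sufficiently large power of two, $k=m^7$ and $p=1/m$. There is a family $\mathcal J$ of $2^{Km}$ subsets of $[k]$, each of size $pk$, that is defined by equations of degree at most two and satisfies*

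$$\big|\,|J\cap J'|/k-p^2\big|\le p\,m^{-2}\quad\text{for all }J\ne J'\text{ in }\mathcal J.$$

*Proof.* Let $\mathcal B=\mathbb F_2^{\log_2m}$. Draw $m^6$ independent uniform linear maps $\Lambda_i:\mathbb F_2^{Km}\to\mathcal B$. For $v\ne0$, Hoeffding's inequality shows that the fraction of $i$ with $\Lambda_iv=0$ is within $m^{-2}$ of $p$, except with probability $2e^{-2m^2}$. By a union bound, some choice of maps works for all $v\ne0$.

Identify $[k]$ with $[m^6]\times\mathcal B$, and let $J_v=\{(i,\Lambda_iv):i\in[m^6]\}$. These sets have the stated sizes and intersections, and in particular are distinct.

Their indicator vectors $(w_{i,b})$ are described as follows. The equations $w_{i,b}w_{i,b'}=0$ for $b\ne b'$ and $\sum_bw_{i,b}=1$ say that each $i$ selects exactly one $b$. The vector of selections, $(\sum_bw_{i,b}\,b)_i$, must then lie in the image of $v\mapsto(\Lambda_iv)_i$. This last condition is linear in $w$. □

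**Claim 7.** *Use this family, with $m$ sufficiently large in terms of $\epsilon$, and suppose (1) holds. Under each $\mathbb P_u$, the task $\bar y$ is $\beta$-interleaved for a random $\beta$ with $\mathbb E_u\beta\le3\eta$.*

*Proof.* Fix $x$, and write $F=F(x)$ and $F_J=F(x+e_{(u,J)})$. By (2),

$$F_J=F-\frac2{\sqrt k}\sum_{j\in J}H_j(x).$$

Put $\alpha=1-2p$ and $\sigma^2=1-\alpha^2=4p(1-p)$. Then $\operatorname{Cov}(F,F_J)=\alpha$ and $\operatorname{Cov}(F_J,F_{J'})=1-4p+4|J\cap J'|/k$. So the variables $G_J=(F_J-\alpha F)/\sigma$ are jointly Gaussian, standard, and jointly independent of $F$. By Claim 6,

$$|\operatorname{Cov}(G_J,G_{J'})|=\frac{\big|\,|J\cap J'|/k-p^2\big|}{p(1-p)}\le2m^{-2}\quad(J\ne J').\tag{8}$$

Let $\gamma$ be the standard normal density. The pair $(F,F_J)$ has density $\nu(s,s')=\gamma(s)\gamma((s'-\alpha s)/\sigma)/\sigma$, which is symmetric in $s$ and $s'$. Define

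$$\Psi(s,s')=\frac{2\gamma(s)\gamma(s')}{\nu(s,s')}\,\mathbb I\big[ss'<0,\ |s|\le T,\ |s'|\le T\big],\qquad\omega(x,x+e_{(u,J)})=\frac{\Psi(F,F_J)}{|\mathcal J|}.$$

Distinct sets $J$ give distinct moves, so these weights are well defined. They are symmetric, and they are supported on pairs within distance $1$ on which $\bar y$ differs.

To control the degrees, condition on $F=s$ with $0<|s|\le T$. Then

$$D(x)=\frac1{|\mathcal J|}\sum_J\theta(G_J),\qquad\theta(g)=\Psi(s,\alpha s+\sigma g).$$

The conditional density of $F_J$ is $\nu(s,\cdot)/\gamma(s)$. Hence $\mathbb E\theta(G_J)=P(|N|\le T)\in[1-\eta,1]$. The function $\theta$ vanishes unless $g^2\le(2T/\sigma)^2\le2T^2m$. On this range,

$$\theta(g)\le2\sigma\gamma(0)/\gamma(g)\le2e^{T^2m}.$$

For two standard normals with correlation $\rho$, the ratio of their joint density to the product density is

$$\frac1{\sqrt{1-\rho^2}}\exp\left(\frac{2\rho gg'-\rho^2(g^2+g'^2)}{2(1-\rho^2)}\right).$$

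For $|\rho|\le\frac12$, this is at most $\exp(\rho^2+2|\rho gg'|)$. By (8), it is at most $e^{12T^2/m}$ wherever $\theta(g)\theta(g')\ne0$. Separating the terms $J=J'$ from the others gives

$$\operatorname{Var}(D(x)\mid F=s)\le\frac{2e^{T^2m}}{2^{Km}}+e^{12T^2/m}-1.$$

Since $2^{Km}\ge e^{2T^2m}$, this is at most $\eta^2$ for large $m$. So $\mathbb E[\,|D(x)-1|\mid F=s]\le2\eta$.

The event $|F|>T$ has probability at most $\eta$, and on it $D(x)=0$. Thus $\mathbb E_u|D(x)-1|\le3\eta$ for every $x$. Take $\beta=\mathbb E_x|D(x)-1|$. □

**Theorem 2.** *For every $\epsilon\in(0,1/4)$, there is $\kappa>0$ such that the following holds for all sufficiently large $d$ and all $2\le c\le d^{\kappa/\ln\ln d}$. There is a representation of at most $2^d$ inputs in $\mathbb R^d$ for which every evaluator with slack $c$ needs at least*

$$\exp\big(d^{\kappa/\ln c}\big)\quad\text{labels.}$$

*Proof.* Use the family from Claim 6. Then $|\mathcal Z|=2^{(K+1)m}$, so $p\ln(4|\mathcal Z|)\le K+3$, independently of $m$. Let $r$ be the least integer with

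$$2^r\ge8(K+3)t^2/\eta^4.$$

Then (4) holds and $2^{R-1}>t$. Moreover, $R\le C\ln c$ for some $C\ge1$ that depends only on $\epsilon$.

Set $\kappa=1/(16C)$ and $b=d^{\kappa/\ln c}$. The range of $c$ gives $b\ge\ln d$ and $R\le\ln d$. Let $m$ be the largest power of two not exceeding $d^{1/(8R)}$. Then

$$m\ge b^2/2\ge(b\ln d)/2.$$

For large $d$, this $m$ is large enough for Claims 6 and 7, and $R\le M-2$. Also

$$C_0\tbinom M{\le R}\le C_0(2m^7)^R\le m^{8R}\le d,$$

so (1) holds. Claims 5 and 7 now give

$$\ln q\ge\frac{\ln2}4\Big(\frac{b\ln d}2-\ln d\Big)-\frac{\ln d}2-O_\epsilon(1)\ge b$$

for large $d$. □

## 8 Implications

**Choosing a representation:** One might hope that comparing two representations is easier than evaluating either. It is not, even when their feature distributions are isometric.

**Corollary 1.** *In the setting of either theorem, there are two representations $\phi_1,\phi_2$ of the same inputs in $\mathbb R^{2d}$ with the following property. Given the promise that the task is good for one and bad for the other, identifying the good one with probability $2/3$ needs at least half the number of labels stated in that theorem.*

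*Proof.* Choose $\lambda$ so that distinct inputs are at least $2c$ apart under $\lambda\phi$. On $\mathcal X\times\mathcal X$, let

$$\phi_1=(\phi(x_1),\lambda\phi(x_2)),\qquad\phi_2=(\lambda\phi(x_1),\phi(x_2)),\qquad y=y_1(x_1)y_2(x_2).$$

For $W'\ge1/c$, we have $L_y^{\phi_1}(W')=L_{y_1}^\phi(W')$. Fixing $x_2$ gives the inequality $\ge$. For the reverse, clip an optimal $h$ to $[-1,1]$ and note that $y_2(x_2)h(\phi(x_1))$ is a $W'$-Lipschitz function of $\phi_1$. The same argument applies to $\phi_2$ and $y_2$.

Draw $y_1$ and $y_2$ independently, each either null or planted with uniform $u$. As in Claim 5, a correct procedure distinguishes (null, planted) from (planted, null) with advantage above $1/4$. Comparing each case with (null, null) shows that its advantage is at most twice the bound in Claim 4. □

**What alignment can still do:** Appendix A shows that a reweighted form of local alignment achieves slack $400\sqrt d$ with a constant number of labels, when $\epsilon\le1/10$. Together with Theorem 1, this places the best worst-case slack at $d^{\Theta(1)}$ for every budget $d^A$ with $A\ge2$ fixed. A larger polynomial budget can at most lower the exponent.

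**Distance to monotonicity:** Theorem 2 also gives an adaptive lower bound for Boolean functions on a known partial order. The distance of such a function to monotonicity is the smallest fraction of elements that meets every violated pair (Fischer et al., 2002).

**Corollary 2.** *For infinitely many $n$, there is an $n$-element partial order on which distinguishing distance at most $0.02$ from distance at least $0.24$ needs $\exp((\log n)^{\Omega(1)})$ adaptive queries.*

*Proof.* Apply Theorem 2 with $c=2$ and $\epsilon=0.01$. Order $\mathcal X\times\{0,1\}$ by $(x,0)<(x',1)$ whenever $\|\phi(x)-\phi(x')\|\le2$. Give both copies of $x$ the value $y(x)$. Here $n\le2^{d+1}$.

If $L_y(\frac12)\le0.01$, at most a $0.02$ fraction of inputs have loss at least $\frac12$ under an optimal classifier. Any two remaining inputs with different labels have scores more than $1$ apart, and hence features more than $2$ apart. So the distance is at most $0.02$.

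Conversely, suppose that $\beta n$ elements meet every violated pair. Deleting the corresponding inputs removes at most a $2\beta$ fraction of $\mathcal X$ and leaves different labels more than $2$ apart. Thus $L_y(1)\le2\beta$, and a bad task has distance at least $0.245$. □

## 9 Limitations, conclusion and future work

We have shown that no measurement using polynomially many labels characterizes the best Lipschitz loss up to constant slack, even with complete knowledge of the features. The result is a worst-case statement. Its feature spaces are algebraic and its exponents are small, so it does not contradict the empirical success of transferability scores. It shows that a guarantee for such scores must assume something about the features or the tasks, or restrict the classifier. In particular, it does not apply to linear classifiers, which can be learned from polynomially many labels.

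We have not proved matching upper bounds. It is open whether constant slack requires $2^{\Omega(d)}$ labels. The factor $1/\log c$ in our exponent comes from the degree needed to represent rare, pairwise independent events by polynomials. Removing it would require a different construction.

**Reproducibility:** The paper contains no experiments. Beyond textbook results, Theorems 1 and 2 use only the three facts stated in Section 5.

## REFERENCES

Anonymous. A theoretically grounded characterization of feature representations. Manuscript under double-blind review.

A. Backurs, A. Blum, and N. Gupta. Active local learning. In *COLT*, 2020.

M.-F. Balcan, E. Blais, A. Blum, and L. Yang. Active property testing. In *FOCS*, 2012.

Y. Bao, Y. Li, S.-L. Huang, L. Zhang, L. Zheng, A. Zamir, and L. Guibas. An information-theoretic approach to transferability in task transfer learning. In *ICIP*, 2019.

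B. Barak, P. Gopalan, J. Håstad, R. Meka, P. Raghavendra, and D. Steurer. Making the long code shorter. *SIAM Journal on Computing*, 2015.

A. Bhattacharyya, S. Kopparty, G. Schoenebeck, M. Sudan, and D. Zuckerman. Optimal testing of Reed–Muller codes. In *FOCS*, 2010.

A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *STOC*, 1994.

A. Blum and L. Hu. Active tolerant testing. In *COLT*, 2018.

X. Chen, A. De, Y. Li, S. Nadimpalli, and R. Servedio. Mildly exponential lower bounds on tolerant testers for monotonicity, unateness, and juntas. In *SODA*, 2024.

X. Chen and S. Patel. New lower bounds for adaptive tolerant junta testing. In *FOCS*, 2023.

J. Cohen, E. Rosenfeld, and Z. Kolter. Certified adversarial robustness via randomized smoothing. In *ICML*, 2019.

T. Cover and P. Hart. Nearest neighbor pattern classification. *IEEE Transactions on Information Theory*, 1967.

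I. Dinur and V. Guruswami. PCPs via low-degree long code and hardness for constrained hypergraph coloring. In *FOCS*, 2013.

E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky. Monotonicity testing over general poset domains. In *STOC*, 2002.

L.-A. Gottlieb, A. Kontorovich, and R. Krauthgamer. Efficient classification for metric data. *IEEE Transactions on Information Theory*, 2014.

M. Jha and S. Raskhodnikova. Testing and reconstruction of Lipschitz functions with applications to data privacy. *SIAM Journal on Computing*, 2013.

W. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 26, 1984.

W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. In *NeurIPS*, 2018.

J. Lange, E. Linder, S. Raskhodnikova, and A. Vasilyan. Local Lipschitz filters for bounded-range functions with applications to arbitrary real-valued functions. arXiv:2308.14716, 2023.

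C. Nguyen, T. Hassner, M. Seeger, and C. Archambeau. LEEP: A new measure to evaluate transferability of learned representations. In *ICML*, 2020.

N. Nikolaou. Can we skip validation? A cross-family, cost-aware study of generalization measures for model selection. arXiv:2612.00586, 2026.

D. Simon. On the power of quantum computation. *SIAM Journal on Computing*, 1997.

K. You, Y. Liu, J. Wang, and M. Long. LogME: Practical assessment of pre-trained models for transfer learning. In *ICML*, 2021.

## A Appendix

### A.1 Polynomial slack with a constant number of labels

This bound combines the argument of Cover & Hart (1967) with Gaussian smoothing (Cohen et al., 2019). We include it for comparison and do not claim it as new.

Let $\beta=1/20$ and $\sigma=\beta/(W\sqrt d)$. Draw a uniform input $x$, and let $U=\phi(x)+\sigma Z$ with $Z\sim N(0,I_d)$. Draw $x'$ independently from the conditional law of $x$ given $U$. This uses no labels. Let $\tau=P(y(x)\ne y(x'))$.

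**Claim 8.** $L_y(W\sqrt d/\beta^2)-\beta\le\tau\le2L_y(W)+\beta$.

*Proof.* Clip an optimal $W$-Lipschitz $h$ to $[-1,1]$, so that $|y-h|/2\le l(h,y)$. Both $\phi(x)$ and $\phi(x')$ are within $\sigma\sqrt d$ of $U$ in expectation. The triangle inequality gives

$$\tau=\tfrac12\mathbb E|y(x)-y(x')|\le2L_y(W)+W\sigma\sqrt d.$$

For the other direction, let $b(U)=\mathbb E[y(x)\mid U]$ and $g(v)=\mathbb E\,b(v+\sigma Z)$. The function $g$ takes values in $[-1,1]$ and is $(1/\sigma)$-Lipschitz. Moreover,

$$\mathbb E[y(x)g(\phi(x))]=\mathbb E\,b(U)^2=1-2\tau.$$

For $s$ uniform in $[-1,1]$, the classifier $(g-s)/\beta$ is $(W\sqrt d/\beta^2)$-Lipschitz. It has nonzero loss at $x$ with probability at most $(1-y(x)g(\phi(x))+\beta)/2$. Its expected loss is therefore at most $\tau+\beta/2$. □

For $\epsilon\le1/10$ and $c=400\sqrt d$, good tasks have $\tau\le0.25$ and bad tasks have $\tau\ge0.35$. A constant number of labeled pairs distinguishes the two cases.
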